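# Tyler's Fixed-Point Iteration Needs Two Geometries: All Lyapunov Functions and the Sharp Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyler's M-estimator of shape is usually computed by a fixed-point iteration. Cederberg recently proved a global rate for this iteration by passing between the Kullback–Leibler (KL) divergence and the Riemannian distance on positive definite matrices. We ask whether the two geometries belong to the proof or to the algorithm, and show that they belong to the algorithm. First, we find all continuous measures of relative error that are nonincreasing along the iteration for every sample. They are the spectral functions that are Schur-convex both in the eigenvalues and in their logarithms. Second, we use one of them to show that the objective gaps are summable, with sum at most the initial value of $2D_{\rm KL}+\frac12D_{\rm geo}^2$. Third, we determine the worst-case gap after $k$ steps up to an absolute constant factor, for every dimension, every $k$, and every solution. Neither geometry can be dropped. The summability bound also covers the regularized iteration, the Brascamp–Lieb iteration, and operator Sinkhorn scaling.

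## 1 INTRODUCTION

Heavy-tailed data are often modeled by elliptical distributions, whose contours are described by a shape matrix. Given nonzero samples $x_1,\dots,x_m\in\mathbf R^n$, Tyler (1987) estimates this matrix by a positive definite solution of

$$\Sigma^\star=\frac nm\sum_{i=1}^m\frac{x_ix_i^T}{x_i^T(\Sigma^\star)^{-1}x_i}.\tag{1}$$

The standard algorithm for solving (1) is

$$\Sigma_{k+1}=\frac nm\sum_{i=1}^m\frac{x_ix_i^T}{x_i^T\Sigma_k^{-1}x_i}.\tag{2}$$

Cederberg (2026) viewed (2) as the convex-concave procedure (CCP) in the variable $Y=\Sigma^{-1}$, and proved that its objective gap $\Delta_k$ is $O(1/k)$. His proof measures progress in the KL divergence and then converts to the geodesic distance. The resulting constant is proportional to $n$ and grows at least linearly in $1/\lambda_{\min}(\Sigma^\star)$.

One might expect a better proof to stay within one geometry. We therefore ask: *which geometry governs Tyler's iteration?*

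The answer is that each governs one end of the spectrum. If $\Sigma_0=I$ and $\Sigma^\star$ is any solution of (1), with eigenvalues $\lambda_j$, we prove that

$$\sum_{k=0}^\infty\Delta_k\le\sum_{j=1}^n\max\Big\{\lambda_j-1-\log\lambda_j,\ \tfrac12\log^2\lambda_j\Big\}.\tag{3}$$

Eigenvalues above one are charged their KL cost, and eigenvalues below one their geodesic cost. Once the scale of $\Sigma^\star$ is optimized and $k$ exceeds the logarithm of its condition number, the resulting bound on $\Delta_k$ is attained up to an absolute constant, for every $\Sigma^\star$. We also find the correct order for smaller $k$. The same two geometries appear in an exact description of the Lyapunov functions of (2).

### 1.1 Related work and outline

**Tyler's M-estimator.** Convergence of the iteration was proved by Tyler (1987) and Kent and Tyler (1988). Franks and Moitra (2020) and Lau and Ramachandran (2025) obtained linear rates with high probability for elliptical samples. Lerman and Zhang (2026) and Holmes (2027) studied samples at the boundary of existence, and Holmes also analyzed their small perturbations. The closest work is Cederberg (2026), whose bound, like ours, holds whenever the estimator exists. His Lemma 3 records the monotonicity of the two extreme relative eigenvalues, an idea that goes back to Kent and Tyler. Our Theorem 1 finds all such monotone quantities.

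**Scaling algorithms and CCP.** For classical Sinkhorn scaling, $O(1/k)$ bounds on the gap are known in terms of the sup-norm of the potentials (Dvurechensky et al., 2018; Peyré, 2026). Ghosal and Nutz (2022) use instead an exponential moment bounded uniformly over all iterates, and Wang (2026) treats problems without a minimizer. For operator scaling, the standard analysis reaches error $\varepsilon$ in a number of steps of order $\varepsilon^{-2}$ (Gurvits, 2004; Garg et al., 2020). Weber and Sra (2022) analyzed CCP for geodesically convex objectives under Euclidean smoothness, and suggested that the dependence on the smoothness constant could be removed. Theorem 2 removes it for their matrix scaling, Brascamp–Lieb, and barycenter examples.

**Techniques.** The link between doubly stochastic maps and majorization is classical (Ando, 1989). Our truncation argument is in the spirit of Crandall and Tartar (1980). The rotation argument in Lemma 4 is von Neumann's (1932) device of moving a quantum state by many nearby measurements. Weakly coupled blocks are a familiar cause of slow scaling (see Holmes, 2027).

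**Outline.** Section 2 collects background. Section 3 proves a one-step inequality and introduces the samples used in the converse results. Section 4 contains the three main theorems and their consequences, and §5 concludes. Four auxiliary lemmas are proved in the appendices.

## 2 BACKGROUND AND PRELIMINARIES

Throughout, $n\ge2$, and $\mathbf S^n$ and $\mathbf S^n_{++}$ denote the symmetric and the positive definite matrices. Scalar functions act on symmetric matrices through their eigenvalues, and $Y-t$ means $Y-tI$. We write $s_+=\max\{s,0\}$ and $\log_+s=(\log s)_+$.

### 2.1 Tyler's M-estimator

**Objective function.** In the variable $Y=\Sigma^{-1}$, equation (1) is the stationarity condition for

$$F(Y)=-\log\det Y+\frac nm\sum_{i=1}^m\log(x_i^TYx_i).\tag{4}$$

We assume that a solution exists, and put $Y^\star=(\Sigma^\star)^{-1}$, $Y_k=\Sigma_k^{-1}$, and $\Delta_k=F(Y_k)-F(Y^\star)$. Rescaling $Y_0$ or $Y^\star$ does not change $\Delta_k$.

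**Two measures of error.** Let $\ell(y)=y-1-\log y$. If $Z^{-1}Y$ has eigenvalues $y_j$, then

$$D_{\rm KL}(Y\|Z)=\frac12\sum_j\ell(y_j),\qquad D_{\rm geo}(Y,Z)^2=\sum_j\log^2y_j.$$

We combine the two in the function

$$\theta(y)=\max\{\ell(y),\tfrac12\log^2y\}=\begin{cases}\ell(y),&y\ge1,\\ \frac12\log^2y,&y\le1.\end{cases}\tag{5}$$

**Existing convergence rate.** For $\Sigma_0=I$ and $\mathbf{Tr}\,\Sigma^\star=n$, Theorem 1 of Cederberg (2026) gives

$$\Delta_k\le\frac{4n\,\ell(a_0)}{\log^2a_0}\cdot\frac{R^2}{k+2},\qquad k\ge1.\tag{6}$$

Here $a_0=1/\lambda_{\min}(\Sigma^\star)\ge1$, and $R\ge D_{\rm geo}(I,\Sigma^\star)$ is the radius of a set containing the iterates. We use (6) only for comparison.

### 2.2 Convex-concave procedure

We prove the upper bounds for a wider class of objectives. Fix a space of block-diagonal symmetric matrices $Q=\mathbf{diag}(Q_1,\dots,Q_m)$, with weighted trace $\tau(Q)=\sum_iw_i\mathbf{Tr}\,Q_i$, where $w_i>0$. Let $\Phi$ be a linear map from $\mathbf S^n$ to this space that preserves positive semidefiniteness. Its adjoint, defined by $\mathbf{Tr}(\Phi^*(M)Y)=\tau(M\Phi(Y))$, has the same property. Given $B\succeq0$ and a block-diagonal $C\succeq0$ with $\Phi(I)+C\succ0$, let

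$$F(Y)=-\log\det Y+\tau\big(\log(\Phi(Y)+C)\big)+\mathbf{Tr}(BY).\tag{7}$$

The middle term is concave. CCP replaces it by its tangent at $Y_k$ and minimizes the resulting upper bound. This gives $Y_{k+1}=T(Y_k)$, where

$$T(Y)=\big(\Phi^*(Q^{-1})+B\big)^{-1},\qquad Q=\Phi(Y)+C.\tag{8}$$

Up to a constant, the upper bound equals $-\log\det Y+\mathbf{Tr}(Y_{k+1}^{-1}Y)$. Evaluating it at $Y_k$ and $Y_{k+1}$ shows that

$$F(Y_k)-F(Y_{k+1})\ge2D_{\rm KL}(Y_k\|Y_{k+1})\ge0.\tag{9}$$

Tyler's iteration is the case $Q_i=x_i^TYx_i$, $w_i=n/m$, $B=0$, $C=0$.

### 2.3 Majorization

A vector $z$ is *majorized* by $y$, written $z\le_{\rm M}y$, if the sum of its $r$ largest entries is at most that of $y$ for every $r$, with equality for $r=n$. Equivalently, $z$ is obtained from $y$ by finitely many *transfers*, each replacing two entries $(a,b)$ by $(sa+(1-s)b,\,(1-s)a+sb)$ for some $s\in[0,1]$ (Marshall et al., 2011, Lemma 2.B.1). A function $v$ is *Schur-convex* if $z\le_{\rm M}y$ implies $v(z)\le v(y)$. Symmetric convex functions are Schur-convex.

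## 3 TYLER'S FIXED-POINT ITERATION AS TWO AVERAGES

Let $Y^\star$ be a stationary point of (7), and let $Q^\star=\Phi(Y^\star)+C$. Replace $Y$ by $(Y^\star)^{-1/2}Y(Y^\star)^{-1/2}$ and $Q$ by $(Q^\star)^{-1/2}Q(Q^\star)^{-1/2}$, and transform $\Phi,B,C$ accordingly. This changes $F$ by a constant and commutes with CCP. In these *normalized coordinates*,

$$Y^\star=I,\qquad\Phi(I)+C=I,\qquad\Phi^*(I)+B=I,\tag{10}$$

where the last identity is stationarity. In particular, the inverses in (8) exist for every $Y\succ0$.

For Tyler's problem, (10) says that the $x_i$ are unit vectors with $(n/m)\sum_ix_ix_i^T=I$. We call such a sample *isotropic*. Each $Q_i$ is then a weighted arithmetic mean of the eigenvalues of $Y$, and each eigenvalue of $T(Y)$ is a weighted harmonic mean of the $Q_i$.

### 3.1 A one-step inequality

We follow these averages one spectral level at a time. For $t>0$, define

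$$g_t(y)=\begin{cases}(y-t)_+,&t>1,\\(t-y)_+,&t\le1,\end{cases}\qquad p_t(y)=\begin{cases}(y-t)_+,&t>1,\\ t\log_+(t/y),&t\le1.\end{cases}$$

Direct integration gives

$$\ell(y)=\int_0^\infty g_t(y)\frac{dt}{t^2},\qquad\theta(y)=\int_0^\infty p_t(y)\frac{dt}{t^2}.\tag{11}$$

With $Q=\Phi(Y)+C$, set $J_t(Y)=\mathbf{Tr}\,g_t(Y)-\tau(g_t(Q))$. The first lemma shows that these quantities add up to the objective gap.

**Lemma 1.** *Under (10), $F(Y)-F(I)=\int_0^\infty J_t(Y)\,t^{-2}\,dt$.*

*Proof.* By (11), the integral equals
$$\mathbf{Tr}(Y-I)-\log\det Y-\tau(Q-I)+\tau(\log Q).$$
By (10), $\tau(Q-I)=\tau(\Phi(Y-I))=\mathbf{Tr}((I-B)(Y-I))$. Substituting gives $F(Y)-F(I)$. □

The second lemma bounds each of them by the decrease of a potential.

**Lemma 2.** *Under (10), for every $Y\succ0$ and $t>0$,*
$$\mathbf{Tr}\,p_t(Y)-\mathbf{Tr}\,p_t(T(Y))\ \ge\ J_t(Y)\ \ge\ \mathbf{Tr}(B\,g_t(Y))\ \ge\ 0.$$

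*Proof.* We begin with the lower bound on $J_t$. By (10),
$$Q-t=\Phi(Y-t)+(1-t)C.$$
Hence $Q-t\preceq\Phi(g_t(Y))$ if $t>1$, and $t-Q\preceq\Phi(g_t(Y))$ if $t\le1$. The right-hand side is positive semidefinite, so monotonicity of eigenvalues, applied in each block, gives
$$\tau(g_t(Q))\le\tau(\Phi(g_t(Y)))=\mathbf{Tr}((I-B)g_t(Y)).$$
It remains to prove the first inequality. Write $Y'=T(Y)$.

*Case $t>1$.* Let $Q=\sum_aq_aE_a$ be the spectral decomposition, and let $v$ be a unit eigenvector of $Y'$ with eigenvalue $y'$. Then
$$1/y'=\sum_a\big(v^T\Phi^*(E_a)v\big)\,q_a^{-1}+v^TBv.$$
By (10), this is a convex combination of the numbers $q_a^{-1}$ and $1$. The function $s\mapsto(1/s-t)_+$ is convex and vanishes at $1$. Jensen's inequality gives $g_t(y')\le v^T\Phi^*(g_t(Q))v$. Summing over an eigenbasis,
$$\mathbf{Tr}\,g_t(Y')\le\tau(g_t(Q)\Phi(I))\le\tau(g_t(Q)).$$
Since $p_t=g_t$, this is the claim.

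*Case $t\le1$.* Define
$$M=(Q^{-1}-t^{-1})_+,\qquad S=t^{-1}I+\Phi^*(M),\qquad Z=\min\{Y,t\}=t-g_t(Y).$$
Since $Q^{-1}\preceq t^{-1}I+M$ and $B\preceq t^{-1}B$, we have $(Y')^{-1}\preceq S$. Also $tS\succeq I$. Therefore
$$\begin{aligned}\mathbf{Tr}\log_+(t(Y')^{-1})&\le\log\det(tS)\\&=\log\det(tZ^{-1})+\log\det(ZS)\\&\le\mathbf{Tr}\log_+(tY^{-1})+\mathbf{Tr}(ZS)-n.\end{aligned}$$
Next, $\Phi(Z)\preceq Q$, $M\succeq0$, and $MQ=g_t(Q)/t$. It follows that
$$\mathbf{Tr}(ZS)-n=-\frac{\mathbf{Tr}\,g_t(Y)}t+\tau(M\Phi(Z))\le-\frac{J_t(Y)}t.$$
Combining the two displays and multiplying by $t$ proves the claim. □

In particular, every stationary point of (7) is a global minimizer.

### 3.2 Samples with explicit dynamics

For a nonempty $A\subseteq\{1,\dots,n\}$, let $P_A$ be the coordinate projector, and let $\bar y_A$ be the mean of $(y_j)_{j\in A}$. Choose rational numbers $\omega_A\ge0$ with $\sum_A\omega_AP_A=I$. Spread the weight $\omega_A|A|$ evenly over the vectors $|A|^{-1/2}\sum_{j\in A}\pm e_j$. Repeating each vector in proportion to its weight gives an isotropic sample. For $Y=\mathbf{diag}(y)$, it satisfies

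$$T(Y)^{-1}=\sum_A\frac{\omega_A}{\bar y_A}P_A,\qquad F(Y)-F(I)=\sum_A\omega_A|A|\log\bar y_A-\sum_j\log y_j.\tag{12}$$

**Pairings.** A *pairing* is a family of pairs $(A,A')$ with $|A|=|A'|$, in which all the sets are disjoint. Give each pair its own parameter $\epsilon\in[0,1]$, and put $\omega_A=\omega_{A'}=1-\epsilon$ and $\omega_{A\cup A'}=\epsilon$. Put $\omega_{\{j\}}=1$ for every uncovered index $j$.

The pairs evolve independently. Let $\delta=\log(\bar y_A/\bar y_{A'})$ and $\rho=\tanh(\delta/2)$. By (12), the next iterate is constant on $A$ and on $A'$, and

$$\bar y_A\mapsto\frac{\bar y_A}{1+\epsilon\rho},\qquad\bar y_{A'}\mapsto\frac{\bar y_{A'}}{1-\epsilon\rho},\qquad\delta\mapsto\delta-2\operatorname{artanh}(\epsilon\rho).\tag{13}$$

The arithmetic-geometric mean inequality on each block gives

$$F(Y)-F(I)\ge\sum_{(A,A')}2\epsilon|A|\log\cosh(\delta/2).\tag{14}$$

**Uniqueness.** For some of our samples the estimator is not unique up to scale. Requiring uniqueness changes none of the results. Indeed, mix any isotropic sample with a small rational share of an isotropic sample containing $e_1,\dots,e_n$ and $\mathbf 1/\sqrt n$. The gap equals
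$$\frac nm\sum_i\big(\log(x_i^TYx_i)-x_i^T(\log Y)x_i\big).$$
It vanishes only if every $x_i$ is an eigenvector of $Y$, which now forces $Y$ to be scalar. Any fixed number of iterates, and their gaps, depend continuously on the share. By the same continuity, we may use irrational $\epsilon$ when taking closures or suprema.

## 4 CONVERGENCE ANALYSIS

### 4.1 Lyapunov functions of Tyler's fixed-point iteration

**Preliminaries.** Call a continuous function $V$ on $\mathbf S^n_{++}$ a *Lyapunov function* if $V(T(Y))\le V(Y)$ for every isotropic sample and every $Y$. In the original coordinates, this says that $V((\Sigma^\star)^{1/2}\Sigma_k^{-1}(\Sigma^\star)^{1/2})$ never increases, whatever the data.

Let $\mathcal O(Y)$ be the closure of the set of matrices obtained from $Y$ by finitely many steps, where each step may use a different isotropic sample. The steps are continuous, so $Z\in\mathcal O(Y)$ implies $\mathcal O(Z)\subseteq\mathcal O(Y)$.

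For positive vectors sorted in decreasing order, write $z\sqsubseteq y$ if

$$\sum_{j\le r}z_j\le\sum_{j\le r}y_j\quad\text{and}\quad\prod_{j\ge r}z_j\ge\prod_{j\ge r}y_j,\qquad r=1,\dots,n.\tag{15}$$

This order compares large entries additively and small entries multiplicatively. The next two lemmas, proved in Appendix A, split it into two majorizations and show that the iteration realizes both. We write $\lambda(Y)$ for the sorted eigenvalues of $Y$.

**Lemma 3.** *If $z\sqsubseteq y$, there is a positive vector $w$ with $\log w\le_{\rm M}\log y$ and $z\le_{\rm M}w$.*

**Lemma 4.** *If $\lambda(Z)\le_{\rm M}\lambda(Y)$ or $\log\lambda(Z)\le_{\rm M}\log\lambda(Y)$, then $Z\in\mathcal O(Y)$.*

**Theorem 1.** *For every $Y\succ0$,*
$$\mathcal O(Y)=\{Z\succ0\mid\lambda(Z)\sqsubseteq\lambda(Y)\}.$$
*A continuous $V$ is a Lyapunov function if and only if $V(Y)=v(\lambda(Y))$, where both $v$ and $u\mapsto v(e^{u_1},\dots,e^{u_n})$ are Schur-convex.*

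*Proof.* Tyler's map satisfies $T(cY)=cT(Y)$. Apply Lemma 2 to the multiples of $Y$. It shows that, for every $t>0$, a step increases neither $\sum_j(y_j-t)_+$ nor $\sum_j(\log t-\log y_j)_+$, where $y=\lambda(Y)$.

The sum of the $r$ largest entries of a vector $u$ is $\min_s\{rs+\sum_j(u_j-s)_+\}$, attained at the $r$th largest entry. Using this for $y$ and for $-\log y$ gives $\lambda(T(Y))\sqsubseteq\lambda(Y)$. Since $\sqsubseteq$ is closed and transitive, one inclusion follows. Lemmas 3 and 4 give the other.

A Lyapunov function satisfies $V(Z)\le V(Y)$ for all $Z\in\mathcal O(Y)$. By Lemma 4, it depends only on the eigenvalues and has both Schur-convexity properties. Conversely, suppose that $v$ has both properties. Apply Lemma 3 to $z=\lambda(T(Y))$ and $y=\lambda(Y)$ to get $v(z)\le v(w)\le v(y)$. □

Schur-convexity of $\sum_j\phi(y_j)$ implies midpoint convexity of $\phi$. Thus, for continuous $\phi$, *the function $\mathbf{Tr}\,\phi(Y)$ is a Lyapunov function exactly when $\phi$ is convex both in $y$ and in $\log y$.* These are the Euclidean and geodesic notions of convexity on the positive half-line.

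For example, $D_{\rm KL}(Y_k\|Y^\star)$ never increases. In contrast, $D_{\rm geo}(Y_k,Y^\star)$ and $D_{\rm KL}(Y^\star\|Y_k)$ can increase, because $\log^2y$ and $\ell(1/y)$ are not convex in $y$. The relative Frobenius error can also increase, because $(y-1)^2$ is not convex in $\log y$.

### 4.2 A dimension-free global rate

The function $\theta$ is convex in both senses. The Lyapunov function it defines decreases by at least the full objective gap in every step.

**Theorem 2.** *Let $F$ have the form (7), with a stationary point $Y^\star$. Put $V_k=\sum_j\theta(y_j)$, where the $y_j$ are the eigenvalues of $(Y^\star)^{-1}Y_k$. For any $Y_0\succ0$, the CCP iterates satisfy*
$$0\le\Delta_k\le V_k-V_{k+1}.$$
*Consequently, for every $k\ge0$,*
$$(k+1)\Delta_k\le\sum_{j=0}^\infty\Delta_j\le V_0\le2D_{\rm KL}(Y_0\|Y^\star)+\tfrac12D_{\rm geo}(Y_0,Y^\star)^2.\tag{16}$$

*Proof.* Work in normalized coordinates and integrate Lemma 2 against $t^{-2}dt$. By (11) and Lemma 1, this gives the first claim. The sum telescopes, and $\Delta_k$ is nonincreasing by (9). The last inequality follows from (5). □

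This proves (3). The factor one in front of $V_0$ cannot be lowered. To see this, take $\omega_{\{1,\dots,n\}}=1$ in (12) and a diagonal $Y_0$ of trace $n$. Then $\Delta_0=\mathbf{Tr}\,\ell(Y_0)$, so $\Delta_0/V_0\to1$ as $Y_0\to I$.

Theorem 2 improves (6) on every instance. In the setting of (6), all eigenvalues of $\Sigma^\star$ are at most $n$. Since $\theta(y)\le\frac12\max\{1,y\}\log^2y$, we get $V_0\le nR^2/2$, while the right-hand side of (6) is at least $nR^2/(k+1)$. The improvement can be exponential, as the examples below show.

### 4.3 The worst-case rate of Tyler's fixed-point iteration

**Preliminaries.** Fix $\Sigma_0$ and $\Sigma^\star$. Let $\lambda$ be the vector of eigenvalues of $\Sigma_0^{-1}\Sigma^\star$, and let $\kappa=\max_j\lambda_j/\min_j\lambda_j$. Define $W_k(\lambda)$ as the supremum of $\Delta_k$ over all finite samples, of any size, for which $\Sigma^\star$ solves (1). Equivalently, it is the supremum over isotropic samples with $Y_0=\mathbf{diag}(\lambda)$. Put

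$$\theta_k(y)=\frac{\theta(y)}{k+1+\log_+(1/y)},\qquad\Theta_k(\lambda)=\min_{c>0}\sum_{j=1}^n\theta_k(c\lambda_j).\tag{17}$$

For the lower bound, write $N=k+1$ and $h(s)=s^2/(N+s)$, and define
$$\Pi=\max_{\text{pairings}}\ \sum_{(A,A')}|A|\;h\big(|\log(\bar\lambda_A/\bar\lambda_{A'})|\big).$$
The next two lemmas are proved in Appendix B. The first tunes the coupling of each pair to the horizon $k$. The second shows that some pairing is hard enough.

**Lemma 5.** $W_k(\lambda)\ge\Pi/72$.

**Lemma 6.** $\Theta_k(\lambda)\le29\,\Pi$.

**Theorem 3.** *For every $n\ge2$, every positive $\lambda\in\mathbf R^n$, and every $k\ge0$,*
$$\frac{\Theta_k(\lambda)}{2100}\le W_k(\lambda)\le5\,\Theta_k(\lambda).$$
*In particular, for $k\ge\log\kappa$,*
$$W_k(\lambda)\asymp\frac1{k+1}\min_{c>0}\Big\{D_{\rm KL}(cY_0\|Y^\star)+D_{\rm geo}(cY_0,Y^\star)^2\Big\},\tag{18}$$
*where $\asymp$ denotes equality up to absolute constant factors.*

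*Proof.* The lower bound follows from Lemmas 5 and 6.

For the upper bound, scale invariance lets us take $c=1$. Let $t_0=e^{-N}$. By (9) and Lemma 1,
$$N\Delta_k\le\sum_{j=0}^k\int_0^\infty J_t(Y_j)\frac{dt}{t^2}.$$
For $t\ge t_0$, Lemma 2 gives $\sum_jJ_t(Y_j)\le\mathbf{Tr}\,p_t(Y_0)$. For the remaining levels,
$$\int_0^{t_0}J_t(Y_j)\frac{dt}{t^2}\le\int_0^{t_0}\mathbf{Tr}(t-Y_j)_+\frac{dt}{t^2}\le\mathbf{Tr}\log_+(t_0Y_j^{-1})\le\mathbf{Tr}\log_+(t_0Y_0^{-1}),$$
where the last step again uses Lemma 2.

In the resulting bound on $N\Delta_k$, an eigenvalue $y\ge1$ of $Y_0$ contributes $\ell(y)=N\theta_k(y)$. An eigenvalue $y=e^{-s}<1$ contributes
$$\int_0^N(s-u)_+\,du+N(s-N)_+=\begin{cases}s^2/2,&s\le N,\\2Ns-3N^2/2,&s\ge N.\end{cases}$$
In both cases this is at most $\frac52Ns^2/(N+s)=5N\theta_k(y)$, which proves the upper bound.

Finally, $\theta_k$ decreases on $(0,1]$, so the minimizing $c$ in (17) satisfies $c\max_j\lambda_j\ge1$. For $k\ge\log\kappa$, the denominators at this $c$ lie between $N$ and $2N$. Since a maximum of two nonnegative numbers is within a factor two of their sum, (18) follows from (5). □

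The hard sample depends on $k$, as is usual in worst-case analysis. There is therefore no conflict with linear rates for fixed or random samples.

**Neither geometry can be dropped.** Consider two spectra with a single exceptional eigenvalue.

1. *One large eigenvalue.* Let $\lambda=(n,1,\dots,1)$. Treating $c\le3/4$ and $c\ge3/4$ separately in (17) gives
$$W_k\asymp\frac n{k+1},\qquad\text{while}\qquad D_{\rm geo}(Y_0,Y^\star)=\log n.$$
A dimension-free bound in terms of geodesic distance alone must therefore be exponential in that distance.

2. *One small eigenvalue.* Let $\lambda=(1,\dots,1,1/\kappa)$. Lemma 5 with one pair, and the choice $c=1$ in (17), give
$$W_k\asymp\frac{\log^2\kappa}{k+1+\log\kappa},\qquad\text{while}\qquad D_{\rm KL}(Y_0\|Y^\star)\le\tfrac12\log\kappa.$$
Hence no bound of order $D_{\rm KL}(Y_0\|Y^\star)/k$ holds.

The symmetrized KL divergence does give a valid bound, by (16), but in the second example it is of order $\kappa/k$ for large $\kappa$. There the bound (6) is at least of order $n\kappa/k$, while the true worst case is at most of order $(\log^2\kappa)/k$.

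### 4.4 The regularized iteration and other scaling algorithms

The regularized iteration of Ollila and Tyler (2014) multiplies the right-hand side of (2) by $1-\alpha$ and adds $\alpha I$, where $0<\alpha<1$. It is the case $w_i=(1-\alpha)n/m$, $B=\alpha I$ of (8). Theorem 2 gives it a rate that does not degenerate as $\alpha\to0$. It also gives a linear rate without the factors $n$ and $C_\alpha$ that appear in Theorem 2 of Cederberg (2026).

**Corollary 1.** *Suppose that the regularized estimator $\Sigma^\star_\alpha$ exists and has condition number $\kappa^\star$. If $\Sigma_0=I$, then*
$$\Delta_k\le\min\Big\{\frac1{k+1},\Big(1-\frac\alpha{\kappa^\star}\Big)^k\Big\}\,\mathbf{Tr}\,\theta(\Sigma_\alpha^\star).$$

*Proof.* In normalized coordinates, $Y_0=\Sigma_\alpha^\star$ and $B=\alpha(\Sigma_\alpha^\star)^{-1}$. Taking the trace of the last identity in (10) gives $\mathbf{Tr}((\Sigma_\alpha^\star)^{-1})=n$. Hence $b=\lambda_{\min}(\Sigma_\alpha^\star)\le1$, and Lemma 2 with $t=b$ gives $Y_k\succeq bI$ for all $k$.

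By Taylor's theorem in $\log y$, we have $\ell\ge b\theta$ on $[b,\infty)$. Lemmas 1 and 2 now give
$$\Delta_k\ge\mathbf{Tr}(B\,\ell(Y_k))\ge(\alpha/\kappa^\star)V_k.$$
Combine this with $\Delta_k\le V_k-V_{k+1}$ and (16). □

Theorem 2 covers several other problems whenever a minimizer exists. In each row below, $B=0$.

| Problem | Blocks $Q_i$ | Weights $w_i$ |
|---|---|---|
| Multivariate $t_\nu$ likelihood | $\nu+x_i^TYx_i$ | $(n+\nu)/m$ |
| Brascamp–Lieb constant | $A_iYA_i^T$ | the exponents |
| S-divergence barycenter | $Y+A_i$ | any weights with sum 2 |
| Matrix scaling | $\sum_jK_{ij}Y_{jj}$ | $n/m$ |
| Operator scaling | one $n\times n$ block $\sum_jA_jYA_j^T$ | $1$ |

In the scaling problems, the error in the marginal is $G_k=Y_k^{1/2}Y_{k+1}^{-1}Y_k^{1/2}-I$. When an exact scaling exists, summability improves the dependence on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. This extends to operators a phenomenon known for matrices (Dvurechensky et al., 2018; Ghosal and Nutz, 2022).

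**Corollary 2.** *In the setting of Theorem 2, for every $\varepsilon\in(0,1]$ there is a $k\le\sqrt{8V_0}/\varepsilon$ with $\|G_k\|_F\le\varepsilon$.*

*Proof.* Let $K=\lfloor\sqrt{8V_0}/\varepsilon\rfloor$. By (9) and (16),
$$\sum_{k=0}^K(k+1)\,\mathbf{Tr}\,\ell(I+G_k)\le\sum_{k=0}^K(k+1)(\Delta_k-\Delta_{k+1})\le V_0.$$
So $\mathbf{Tr}\,\ell(I+G_k)\le\varepsilon^2/4$ for some $k\le K$. Now use $\ell(y)>1/4$ for $y\ge2$ and $\ell(y)\ge(y-1)^2/4$ for $y\le2$. □

## 5 CONCLUSIONS

Tyler's iteration controls the large relative eigenvalues of the inverse iterate through their sums, and the small ones through their products. These inequalities account for all of its continuous Lyapunov functions. The same division determines the worst-case rate, in which the KL divergence measures one end of the spectrum and the geodesic distance measures the other. Our lower bounds allow the sample size to grow, and we have not determined the worst case when $m$ is fixed along with $\Sigma^\star$.

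## A OMITTED PROOFS: LYAPUNOV FUNCTIONS

**Proof of Lemma 3.** We use induction on the length of the vectors, the empty case being trivial. Let $g$ be the geometric mean of $y$, and put $y(s)_j=g^sy_j^{1-s}$ for $s\in[0,1]$. These vectors are sorted, and $\log y(s)\le_{\rm M}\log y$. Take the largest $s$ for which $z\sqsubseteq y(s)$, and replace $y$ by $y(s)$. Then at least one of the following holds:

(a) $\sum_{j\le r}z_j=\sum_{j\le r}y_j$ for some $1\le r\le n$;

(b) $\prod_{j>r}z_j=\prod_{j>r}y_j$ for some $1\le r<n$.

If $s<1$, this follows from maximality, because the only other constraint in (15) concerns the full product, which does not depend on $s$. If $s=1$, then $\sum_jz_j\ge n(\prod_jz_j)^{1/n}\ge ng=\sum_jy_j$, so (a) holds with $r=n$.

In case (a), we have $z_{\le r}\le_{\rm M}y_{\le r}$ and $z_{>r}\sqsubseteq y_{>r}$. Apply the induction hypothesis to the second pair to get $w'$, and take $w=(y_{\le r},w')$.

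In case (b), we have $\log z_{>r}\le_{\rm M}\log y_{>r}$ and $z_{\le r}\sqsubseteq y_{\le r}$. Apply the induction hypothesis to the second pair to get $w'$, and take $w=(w',z_{>r})$.

Majorization is preserved under concatenation, so $w$ has the required properties. □

**Proof of Lemma 4.** By §2.3, it suffices to realize three kinds of moves.

*Rotations.* An orthonormal basis $u_1,\dots,u_n$ is an isotropic sample, with
$$T(Y)=\sum_i(u_i^TYu_i)\,u_iu_i^T.$$
Let $Y=U\mathbf{diag}(y)U^T$ and $Z=U'\mathbf{diag}(y)U'^T$, with $U,U'$ orthogonal. After changing the sign of a column if necessary, $U'=Ue^K$ for a skew-symmetric $K$. Apply in turn the bases $Ue^{iK/L}$, $i=1,\dots,L$.

Each step multiplies the vector of diagonal entries by $H^T$, where $H$ is the entrywise square of $e^{K/L}$. Since $K$ has zero diagonal, $H=I+O(L^{-2})$. Thus $(H^T)^L\to I$ as $L\to\infty$, and $Z\in\mathcal O(Y)$.

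*Transfers of eigenvalues.* Use an eigenbasis of $Y$ with two of its vectors rotated through an angle $\varphi$. One step performs the transfer with $s=\cos^2\varphi$ on the corresponding eigenvalues.

*Transfers of logarithms.* We may assume that $Y$ is diagonal. Take the single pair $(\{i\},\{j\})$ with $y_i>y_j$, and run $\lfloor s/\epsilon\rfloor$ steps. By (13), each step multiplies $y_iy_j$ by $1+O(\epsilon^2)$ and changes $\delta$ by $-2\epsilon\tanh(\delta/2)+O(\epsilon^3)$.

In the limit $\epsilon\to0$, the product is preserved, and $\delta$ follows the equation $\dot\delta=-2\tanh(\delta/2)$ up to time $s$. The solution decreases continuously to zero. Together with permutations and closure, this gives every transfer of $(\log y_i,\log y_j)$. □

## B OMITTED PROOFS: THE WORST-CASE RATE

**Proof of Lemma 5.** Fix a pairing, and orient each pair so that its initial log-ratio $\delta$ is nonnegative. Choose
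$$\epsilon=\frac{2+\delta}{16(N+\delta)}\le\frac18.$$
By (13), the successive log-ratios $\delta_j$ stay in $[0,\delta]$. We have $\tanh(\delta/2)\le2\delta/(2+\delta)$, and $\operatorname{artanh}z\le4z/3$ for $0\le z\le1/2$. Each step therefore lowers the log-ratio by at most
$$\frac{16\,\epsilon\,\delta}{3(2+\delta)}\le\frac\delta{3N}.$$
Hence $\delta_k\ge2\delta/3$.

Integrating $\tanh z\ge z/(1+z)$ gives $\log\cosh z\ge z^2/(2+2z)$ for $z\ge0$. By (14), the pair contributes to $\Delta_k$ at least
$$2\epsilon|A|\log\cosh(\delta/3)\ge2\epsilon|A|\,\frac{\delta^2}{9(2+\delta)}=\frac{|A|\,h(\delta)}{72}.$$
Sum over the pairs and maximize over the pairing. □

**Proof of Lemma 6.** The function $h$ is increasing on $[0,\infty)$ and satisfies
$$h(s)+h(s')\le h(s+s')\le2h(s)+2h(s'),\qquad h(1)\ge\frac1{2N}.$$
Also, $\theta_k(y)=\frac12h(|\log y|)$ for $y\le1$, and $\theta_k(y)\le y/N$ for $y\ge1$.

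Both sides of the lemma are scale invariant, so we may assume that a median entry of $\lambda$ equals $1$. Let $r=\lfloor n/2\rfloor\ge n/3$. Let $U$ and $L$ be disjoint sets indexing the $r$ largest and the $r$ smallest entries. Then $\lambda_j\ge1$ on $U$, $\lambda_j\le1$ on $L$, and any remaining entry equals $1$.

Put $s_j=|\log\lambda_j|$ and $a=\bar\lambda_U$. Matching the elements of $U$ with those of $L$ as singletons gives

$$\sum_{j=1}^nh(s_j)\le\Pi.\tag{19}$$

*Case $a\ge e$.* The single pair $(U,L)$ gives $\Pi\ge r\,h(\log a)\ge r/(2N)$. Take $c=1/a$ in (17). The indices with $\lambda_j\ge a$ lie in $U$, and contribute at most
$$\sum_{j\in U}\frac{\lambda_j}{aN}=\frac rN\le2\Pi.$$
The other indices contribute at most
$$\frac12\sum_jh(s_j+\log a)\le\sum_jh(s_j)+n\,h(\log a)\le4\Pi.$$
Thus $\Theta_k\le6\Pi$.

*Case $a<e$.* Take $c=1$. The ratio $\ell(e^s)/s^2$ increases for $s>0$ and is below $1.4$ at $s=\log12<2.5$. For $1\le\lambda_j\le12$, we therefore have
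$$\theta_k(\lambda_j)\le1.4\,s_j^2/N\le5h(s_j).$$
The bound $\theta_k(\lambda_j)\le5h(s_j)$ also holds for $\lambda_j\le1$. By (19), the indices with $\lambda_j\le12$ contribute at most $5\Pi$.

The remaining indices lie in $U$. For each of them, let $b_j=\lceil\lambda_j/12\rceil\le\lambda_j/6$. Then $\sum_j2b_j\le ra/3<r$. We can therefore form disjoint pairs $(A_j,A_j')$, where $A_j$ consists of $j$ and $b_j-1$ elements of $L$, and $A_j'$ consists of $b_j$ further elements of $L$. Their means satisfy $\bar\lambda_{A_j}\ge\lambda_j/b_j\ge6$ and $\bar\lambda_{A_j'}\le1$. Hence
$$\Pi\ge\sum_{\lambda_j>12}b_j\,h(1)\ge\sum_{\lambda_j>12}\frac{\lambda_j}{24N}\ge\frac1{24}\sum_{\lambda_j>12}\theta_k(\lambda_j).$$
Adding the two contributions gives $\Theta_k\le29\Pi$. □
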